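# For Universal Multiclass Online Learning against Adaptive Adversaries, Bandit Feedback and Vanishing Bandit Feedback are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Wang (2025) proved that, on unrestricted instance sequences, bandit feedback and full supervision make the same concept classes universally learnable. We determine what replaces this equivalence for arbitrary comparators and arbitrary assumptions on the instance process. Throughout, the labels are chosen adaptively, and the learner must have sublinear expected regret against each comparator and each constant label.

Our main theorem holds for every countable label space with at least three labels. It states that whatever is learnable under bandit feedback is learnable while *looking at the feedback in only $o(T)$ of the first $T$ rounds*, in expectation. The corresponding statement for full supervision is false.

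For a finite label space and a single instance process, we also characterize learnability under every deterministic feedback rule. Consider the exponential growth rates of the families of experts that approximate the comparators. Learning is possible under full supervision exactly when the infimum of these rates is zero. With at least three labels, it is possible under bandit feedback exactly when the infimum is zero *and is attained*.

**Keywords:** Online Learning, Universal Learning, Bandit Feedback, Label-Efficient Learning, Partial Monitoring

## 1. Introduction

Imagine a help desk that forwards each request to one of many departments, exactly one of which can resolve it. The only way to check a decision is to survey the customer, and a negative answer does not name the right department. In the long run, the help desk wants to do as well as every routing rule in some large family. Would it gain anything from being told the right department? Would it lose anything by surveying almost nobody?

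Hanneke, Shaeiri, and Wang (2025) studied the first question in the *universal* framework, which asks for sublinear regret without a uniform bound. For countable label spaces and unrestricted instances, their answer is no. Under either type of feedback, a concept class is learnable exactly when it has no infinite multiclass Littlestone tree. They asked which other types of feedback behave in the same way.

Their equivalence holds because unrestricted instances leave few learnable classes, each of which can be tracked by countably many experts. Much richer families become learnable when the instances follow a known process or arrive in a known order. In this regime bandit feedback can be weaker than full supervision, as Blanchard, Hanneke, and Jaillet (2023) showed for contextual bandits with the class of all measurable policies. To our knowledge, there has been no description of its power for general classes.

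We show that the general law comes from the second question. Against adaptively chosen labels, and with at least three of them, a bandit learner that competes with the constant labels can always be replaced by one that ignores almost all of its feedback. This holds for any comparators and any family of instance processes.

### 1.1. Related Work and Backgrounds

**Universal Learning.** The framework is due to Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021), and learning under general processes was developed by Hanneke (2021). For binary labels and full supervision, Hanneke and H. Wang (2024) characterized the processes that admit learning of a general class. Their condition uses subexponentially many experts, with a growth rate that may depend on the target. The full supervision case of our Theorem 4 is a multiclass, in-expectation version of that result, and we do not claim its idea as new.

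**Bandit Feedback.** Blanchard, Hanneke, and Jaillet (2023) characterized the processes on which all measurable policies can be learned with adaptive rewards. Their condition involves a rate that the learner must know. Our Corollary 6 covers every policy class containing the constants. They require almost sure convergence and we work in expectation, so neither result formally implies the other. The conflict between following a safe action and exploring also drives the lower bounds of Lattimore (2015) and Marinov and Zimmert (2021). Those works use it to build particular hard problems, whereas we use it in a reduction that applies to every learner.

**Limited Feedback.** For finitely many experts, a vanishing fraction of the labels suffices (Cesa-Bianchi, Lugosi, and Stoltz, 2005). So does any feedback that permits unbiased loss estimates (Piccolboni and Schindelhauer, 2001). These algorithms are tuned to the size of the class. Similarly, the method of Agarwal, Luo, Neyshabur, and Schapire (2017) for combining bandit learners needs quantitative stability guarantees. We assume no such information.

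### 1.2. Overview of the Main Results

#### 1.2.1. FRAMEWORK

A *benchmark* is a set of pairs, each consisting of a law for the instance sequence and a comparator. We require that the constant labels be among the comparators for each law. A benchmark is *learnable* if one learner has $o(T)$ expected regret for every pair and every adaptive choice of the labels. It is learnable under *vanishing* feedback if this can be done while requesting the feedback in $o(T)$ rounds in expectation. Section 2 gives the formal definitions.

#### 1.2.2. ARBITRARY BENCHMARKS

**Theorem 1** *Let the label space be countable, with at least three labels. A benchmark is learnable under bandit feedback if and only if it is learnable under vanishing bandit feedback.*

The proof also combines countably many bandit learners, with no assumption on their rates or stability.

**Corollary 2** *Let the label space be countable, with at least three labels. If countably many benchmarks have the same instance laws and each is learnable under bandit feedback, then so is their union.*

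For finite label spaces we can compare different feedback rules. A rule is *observable* if it permits unbiased estimation of the label. Its *confusion graph* joins two labels if some prediction fails to tell them apart.

**Theorem 3** *Let the label space be finite and let $\Phi$ be an observable feedback rule.*

- *Every benchmark that is learnable under vanishing full supervision is learnable under $\Phi$.*
- *If the confusion graph of $\Phi$ is connected, the converse also holds.*

Thus, for finitely many labels, bandit feedback (with at least three labels), apple tasting, and the comparison feedback of dynamic pricing are each equivalent to seeing a vanishing fraction of the labels. No observable rule is weaker.

#### 1.2.3. A SINGLE INSTANCE PROCESS

Fix one instance law and a class $\mathcal H$ of comparators. A *cover* is a sequence of finite sets of experts $E_T$ that approximate each member of $\mathcal H$ on the first $T$ rounds, with an error frequency tending to zero. Its *rate* is $\limsup_T T^{-1}\ln|E_T|$. A label is *exposed* if it is isolated in the confusion graph. The class $\mathcal H^\Phi$ is obtained from $\mathcal H$ by merging all exposed labels into one symbol.

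**Theorem 4** *Let the label space be finite, fix an instance law, and let $\mathcal H$ contain the constants. Then $\mathcal H$ is learnable under an observable rule $\Phi$ if and only if $\mathcal H$ has covers of arbitrarily small rate and $\mathcal H^\Phi$ has a cover of rate zero. In particular:*

- *$\mathcal H$ is learnable under full supervision if and only if it has covers of arbitrarily small rate.*
- *With at least three labels, $\mathcal H$ is learnable under bandit feedback if and only if it has a cover of rate zero.*

A countable family of experts yields a cover of rate zero, which explains the equivalence for unrestricted instances. For general benchmarks, the question of Hanneke, Shaeiri, and Wang has the following answer.

**Corollary 5** *A feedback rule on a finite label space makes the same benchmarks learnable as full supervision if and only if its signal always determines the label. Otherwise, the two are separated by a closed concept class on $\mathbb N$ with instances $X_t=t$.*

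The criterion also applies beyond classification.

**Corollary 6** *Consider contextual bandits with finitely many actions (at least two), adaptively chosen rewards in $[0,1]$, and a fixed law for the contexts. Let $\mathcal H$ be a policy class containing the constants. Some learner has $o(T)$ expected regret against each policy in $\mathcal H$ and each adversary if and only if $\mathcal H$ has a cover of rate zero.*

### 1.3. Overview of the Techniques

#### 1.3.1. ARBITRARY BENCHMARKS

If the regret of a learner were bounded by a known function, we could subsample its feedback at a suitable vanishing rate. A universal learner comes with no such function.

We instead run copies of the learner on simulated labels that carry the true label at a *constant* rate. In each simulation, one *safe* label is kept slightly better than whatever else the copy tries. Predicting it reveals nothing about the true label, so such rounds can be simulated without feedback. The copy must compete with the safe label, and so it almost always predicts it. The copy also competes with the comparator, and so the comparator cannot be much better than the safe label. It remains to do as well as the safe label in the real game. We achieve this using the rare deviations of the copies.

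The constraints are balanced by an approachability argument (Blackwell, 1956), in the style of defensive forecasting (Vovk, Takemura, and Shafer, 2005). For finite label spaces, the copies audit a forecast for multiaccuracy (Hébert-Johnson, Kim, Reingold, and Rothblum, 2018). Farina and Perdomo (2026) give a related reduction from online learning to multicalibration. Running a bandit learner on fabricated rewards also appears in Hanneke and K. Wang (2026). The new point here is that the guarantee against a constant forces the simulation to need almost no real feedback.

#### 1.3.2. A SINGLE INSTANCE PROCESS

A learner that reads $o(T)$ bits can be imitated by $e^{o(T)}$ experts. The difficulty is that this $o(T)$ depends on the adversary, and hence on the comparator. We remove the dependence by a change of measure and a version of the locking argument of Blum and Blum (1975).

### 1.4. Organization

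Section 2 contains the definitions. Section 3 proves Theorem 1, Corollary 2, and Theorem 3. Section 4 proves Theorem 4 and its corollaries. Section 5 lists open questions.

## 2. Notations, Definitions, and Preliminaries

**Model Setting.** Let $\mathcal X$ be a measurable space and let $\mathcal Y$ be a countable set with $K=|\mathcal Y|\ge2$. We write $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$ and $\mathbf 1_y$ for the indicator function of $y$. We write $a_T\le o(T)$ for $\limsup_T a_T/T\le0$.

An *expert* $h$ is a sequence of measurable maps $\mathcal X^t\to\mathcal Y$, and $h_t$ denotes its value on $X_{\le t}$. Concepts and fixed label sequences are special cases.

**Definition 7 (Benchmark)** *A benchmark is a non-empty set $\mathcal B$ of pairs $(P,h)$, where $P$ is a law on $\mathcal X^{\mathbb N}$ and $h$ is an expert, such that $(P,h)\in\mathcal B$ implies $(P,c)\in\mathcal B$ for every constant expert $c$. The laws that occur in $\mathcal B$ are its instance laws.*

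When $P$ is fixed, we identify a class $\mathcal H$ with $\{P\}\times\mathcal H$.

**Feedback.** A *feedback rule* is a function $\Phi$ on $\mathcal Y\times\mathcal Y$. The sequence $X$ is drawn from $P$. In round $t$, both players see $X_t$. The adversary chooses $Y_t$, and simultaneously the learner chooses $\hat Y_t$. The learner then receives the *signal* $\Phi(\hat Y_t,Y_t)$. Full supervision is $\Phi(a,y)=y$, and bandit feedback is $\Phi(a,y)=\mathbb I[a\ne y]$.

In the *game with requests*, the learner also chooses $Z_t\in\{0,1\}$ together with its prediction, and receives the signal only if $Z_t=1$. We put $N_T=\sum_{t\le T}Z_t$.

The adversary sees all past moves. Both players use measurable strategies, with random seeds that are independent of each other and of $X$. Since the sets of moves are countable, a strategy can equivalently be described by *kernels*. These give the conditional law of the next move, given the player's past moves and observations.

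**Definition 8 (Learnability)** *A benchmark $\mathcal B$ is learnable under $\Phi$ if some learner satisfies*
$$\mathbb E\sum_{t\le T}\big(\mathbb I[h_t=Y_t]-\mathbb I[\hat Y_t=Y_t]\big)\le o(T)$$
*for every $(P,h)\in\mathcal B$ and every adversary. It is learnable under vanishing $\Phi$ if some learner in the game with requests satisfies both this inequality and $\mathbb EN_T=o(T)$, for every such pair and adversary.*

To recover the agnostic problem of Hanneke, Shaeiri, and Wang, take all deterministic sequences $(x,y^*)$ whose prefixes are realizable by a concept class, and add the constants. The learnable classes are the same as theirs. Indeed, adding constants creates no infinite Littlestone tree, and their random-branch lower bound yields a fixed hard branch by Fatou's lemma.

**Definition 9 (Properties of Feedback Rules)** *Let $\mathcal Y$ be finite. A rule $\Phi$ is observable if there are real functions $\psi_y$ such that*
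$$\sum_{a\in\mathcal Y}\psi_y(a,\Phi(a,y'))=\mathbb I[y=y']\qquad\text{for all }y,y'\in\mathcal Y.$$
*Its confusion graph joins $a\ne b$ if $\Phi(c,a)=\Phi(c,b)$ for some $c$. A label is exposed if it is isolated in this graph.*

Every signal tells the learner whether a given exposed label is the true one. The following rules are observable and have connected confusion graphs:

- bandit feedback with $K\ge3$;
- apple tasting, where $K=2$, one prediction reveals the label, and the other reveals nothing;
- comparison feedback, $\Phi(a,y)=\mathbb I[a\le y]$ on $\{1,\dots,K\}$.

Nothing is learnable under a rule that is not observable. For such a rule, some $v\neq0$ is orthogonal to all the functions $\mathbb I[\Phi(a,\cdot)=s]$, and hence has sum zero. For small $\delta>0$, i.i.d. labels with the laws $1/K\pm\delta v$ produce identically distributed signals. The two regrets against the best constants then add up to $\delta(\max v-\min v)T$.

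**Definition 10 (Cover)** *Fix $P$, and let $d_T(e,h)=\frac1T\sum_{t\le T}\mathbb I[e_t\ne h_t]$. A cover of $\mathcal H$ is a sequence of finite non-empty sets of experts $E_T$ such that $\mathbb E\min_{e\in E_T}d_T(e,h)\to0$ for every $h\in\mathcal H$. Its rate is $\limsup_TT^{-1}\ln|E_T|$.*

We use this definition for experts with values in any finite alphabet. The expert $h^\Phi$ outputs a new symbol $*$ when $h_t$ is exposed, and $h_t$ otherwise. We put $\mathcal H^\Phi=\{h^\Phi:h\in\mathcal H\}$.

## 3. Arbitrary Benchmarks

Throughout this section, $\mathcal B_1,\mathcal B_2,\dots$ are benchmarks with the same instance laws, and $A_i$ learns $\mathcal B_i$ under a rule $\Phi$. The benchmarks may all be equal. We build a learner for the game with requests and bandit feedback. To *probe* a label is to predict it and request the signal. At most one probe is possible in each round.

### 3.1. The Simulation

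Our learner maintains *copies* $j=1,2,\dots$. Copy $j$ runs one of the $A_i$, and has a *safe label* $c_j$ and a *gap* $g_j\in\{1,\frac12,\frac13,\dots\}$. It sees the real instances, but its signals come from simulated labels $Y'_{t,j}$. Let $\pi_{t,j}$ be the law of its next prediction, as given by its kernel, and let $\varepsilon_{t,j}=1-\pi_{t,j}(c_j)$.

A *test* is a function $F=\alpha+\mu$ on $\mathcal Y$, where $\alpha\in\mathbb R$, $\mu:\mathcal Y\to\mathbb R$, and $|\alpha|+\|\mu\|_1\le4$. One probe gives an unbiased estimate of $F(Y_t)$ of absolute value at most $4$. Namely, probe $a\sim|\mu|/\|\mu\|_1$ and return $\alpha+\|\mu\|_1\operatorname{sign}(\mu(a))\,\mathbb I[Y_t=a]$. If $\mu=0$, return $\alpha$.

---

**Learning with Vanishing Bandit Feedback**

Set $\kappa_j=2^{-j-1}$ and $Q_{0,j}=0$ for $j\ge0$. In round $t$:

1. Compute all $\pi_{t,j}$ and $\lambda_{t,j}=\kappa_j^2Q_{t-1,j}$. From these, choose a forecast $\theta_t$, a function $\sigma_t:\mathcal Y\to\mathbb R$, and tests $F_{t,0},F_{t,1},\dots$.
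2. Draw the *role* of the round. It is "feed $j$" with probability $\kappa_j$ for each $j\ge1$. It is "audit $j$" with probability $\gamma_{t,j}=\kappa_jt^{-1/3}/2$ for each $j\ge0$. Otherwise it is "idle".
3. For each $j\ge1$, independently draw the prediction of copy $j$ from $\pi_{t,j}$, and give the copy its signal for the label $Y'_{t,j}$.
4. If the role is "audit $j$", estimate $F_{t,j}(Y_t)$ and let $\hat u_{t,j}$ be the estimate divided by $\gamma_{t,j}$. All other $\hat u_{t,j}$ are zero. Set $Q_{t,j}=\max\{0,Q_{t-1,j}+\hat u_{t,j}\}$ for all $j\geq0$.
5. If no probe was made, predict a label drawn from $\sigma_t$ and request nothing. If $\sigma_t$ is not a distribution, predict a fixed label instead.

---

Only finitely many $\lambda_{t,j}$ are non-zero in each round. Let $\mathcal G_t$ be generated by $X_{\le t}$, $Y_{\le t}$, and our learner's randomness before round $t$. Write $u_{t,j}=F_{t,j}(Y_t)$, and let $q_{t,j}$ be the law of $Y'_{t,j}$ given $\mathcal G_t$. We will specify step 1 and the simulated labels so that three conditions hold.

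- **(C1)** The label $Y'_{t,j}$ is a function of $Y_t$, $\theta_t$, the role, and fresh coins. The signal of copy $j$ can be computed without a probe, unless the role is "feed $j$" and the copy's prediction differs from $c_j$. In that case one probe suffices.
- **(C2)** $\sum_{j\ge0}\lambda_{t,j}F_{t,j}(y)\le0$ for every $y\in\mathcal Y$.
- **(C3)** There are constants $\beta_j>0$ such that, for $j\ge1$,
$$q_{t,j}(c_j)-\langle\pi_{t,j},q_{t,j}\rangle\ge\beta_j(g_j\varepsilon_{t,j}-u_{t,j})-1/t.$$

**Lemma 11** *Assume (C1)–(C3). For every instance law $P$ and every adversary:*

1. *$\mathbb E\sum_{t\le T}u_{t,j}\le o(T)$ for every $j\ge0$.*
2. *$\mathbb EN_T=o(T)$.*
3. *If copy $j$ runs $A_i$ and $(P,h)\in\mathcal B_i$, then $\mathbb E\sum_{t\le T}\big(q_{t,j}(h_t)-q_{t,j}(c_j)\big)\le o(T)$.*

**Proof** Given $\mathcal G_t$, the variable $\hat u_{t,j}$ has mean $u_{t,j}$ and second moment at most $32t^{1/3}/\kappa_j$. Let $V_t=\sum_j\kappa_j^2Q_{t,j}^2$. By (C2) and $\sum_{j\ge0}\kappa_j=1$,
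$$\mathbb E[V_t-V_{t-1}\mid\mathcal G_t]\le2\sum_j\lambda_{t,j}u_{t,j}+32t^{1/3}\le32t^{1/3}.$$
Hence $\mathbb EV_T\le32T^{4/3}$, and $\mathbb EQ_{T,j}\le6T^{2/3}/\kappa_j$. Since $Q_{T,j}\ge\sum_{t\le T}\hat u_{t,j}$, the first claim follows.

Fix a copy $j$ that runs $A_i$. The real adversary, the other copies, and our coins together form a randomized adversary for this copy. Indeed, they produce $Y'_{t,j}$ from $X_{\le t}$ and the copy's earlier predictions. Given $\mathcal G_t$, the copy's current prediction and $Y'_{t,j}$ are independent. The guarantee of $A_i$ therefore reads
$$\mathbb E\sum_{t\le T}\big(q_{t,j}(h_t)-\langle\pi_{t,j},q_{t,j}\rangle\big)\le o(T)\qquad\text{for all }(P,h)\in\mathcal B_i.\tag{1}$$

Take $h$ to be the constant $c_j$. By (C3) and the first claim,
$$\mathbb E\sum_{t\le T}\varepsilon_{t,j}=o(T).\tag{2}$$
By (C1), $\mathbb EZ_t\le t^{-1/3}/2+\sum_{j\ge1}\kappa_j\mathbb E\varepsilon_{t,j}$. The second claim follows from (2) by dominated convergence in $j$. Finally, $|q_{t,j}(c_j)-\langle\pi_{t,j},q_{t,j}\rangle|\le\varepsilon_{t,j}$, so (1) and (2) give the third claim. ∎

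### 3.2. Infinite Label Spaces

**Lemma 12** *If $\mathcal Y$ is countably infinite and $\Phi$ is bandit feedback, then $\bigcup_i\mathcal B_i$ is learnable under vanishing bandit feedback.*

**Proof** Identify $\mathcal Y$ with $\mathbb N$. Take one copy for each choice of a learner $A_i$, a safe label, and a gap. We drop the index $t$ when describing a single round.

*The forecast.* Let $p_j$ be $\pi_j$ with its mass at $c_j$ removed, so that $\|p_j\|_1=\varepsilon_j$. Put $v=\sum_{j\ge1}\lambda_jp_j$ and
$$\sigma=v/\|v\|_1,\qquad\theta=\mathbb I\big[\|v\|_1>\lambda_0\big],\qquad F_0=\theta-\sigma,\qquad F_j=p_j-\theta\varepsilon_j.$$
If $v=0$, let $\sigma$ be any fixed distribution. Then
$$\sum_{j\ge0}\lambda_jF_j(y)=(\|v\|_1-\lambda_0)(\sigma(y)-\theta)\le0,$$
which is (C2).

*The simulated labels.* Fix a copy $j$ with safe label $c$ and gap $g$, and let $\beta=\beta_j=\kappa_j/2$. Draw $G$ uniformly from $\{c+1,\dots,c+t\}$. Define a bijection $\iota:\mathcal Y\to\mathcal Y\setminus\{c\}$ by
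$$c\mapsto G\mapsto G+t\mapsto G+2t\mapsto\cdots,$$
with all other labels fixed. Draw $U$ uniformly from $[0,1]$, and set
$$Y'_{t,j}=\begin{cases}c&\text{if }U\le\beta(\theta+g),\\ \iota(Y_t)&\text{if }U>1/2\text{ and the role is “feed }j\text{”},\\ G&\text{otherwise.}\end{cases}$$
The first two cases are disjoint, since $\beta(\theta+g)\le1/4$. Only the second involves $Y_t$. In that case the prediction $c$ is certainly wrong, and a prediction $a\ne c$ is checked by probing $\iota^{-1}(a)$. This is (C1).

We have $q_j(c)=\beta(\theta+g)$. For $a\ne c$, each of the events $G=a$ and $\iota^{-1}(a)\ne a$ has probability at most $1/t$, independently of which case occurs. The second case has probability $\beta$. Therefore
$$\Big|q_j(a)-q_j(c)-\beta\big(\mathbb I[Y_t=a]-\theta-g\big)\Big|\le1/t\qquad(a\ne c).\tag{3}$$
Multiplying by $p_j(a)$ and summing over $a$ gives (C3).

*The regret.* Let $(P,h)\in\mathcal B_i$. Apply Lemma 11(3) and (3) to the copy of $A_i$ with parameters $c$ and $g$. This gives
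$$\mathbb E\sum_{t\le T}\mathbb I[h_t\ne c]\big(\mathbb I[Y_t=h_t]-\theta_t-g\big)\le o(T),$$
and hence
$$\mathbb E\sum_{t\le T}\big(\mathbb I[Y_t=h_t]-\theta_t\big)\le gT+\mathbb E\sum_{t\le T}\mathbb I[h_t=c]+o(T).$$
Averaging over $c=1,\dots,m$ bounds the left side by $(g+1/m)T+o(T)$. The left side does not depend on $g$ or $m$, so it is at most $o(T)$.

By Lemma 11(1) with $j=0$, we also have $\mathbb E\sum_{t\le T}(\theta_t-\sigma_t(Y_t))\le o(T)$. Our expected number of correct predictions is at least $\mathbb E\sum_{t\le T}\sigma_t(Y_t)-\mathbb EN_T$. Lemma 11(2) completes the proof. ∎

### 3.3. Finite Label Spaces

For finite $\mathcal Y$, the forecast is a distribution $\theta_t\in\Delta(\mathcal Y)$. We write $z_t=\mathbf 1_{Y_t}-\theta_t$ for its error, and $f_{ab}=\mathbf 1_a-\mathbf 1_b$. The next lemma is used both here and in Section 4.

**Lemma 13** *Let $\mathcal Y$ be finite, and let the confusion graph of $\Phi$ have at least one edge. Let $D\subseteq\mathbb R^{\mathcal Y}$ be a non-empty polytope whose members have $\ell_1$-norm at most $2$. The algorithm can be specified so that $\sigma_t$ maximizes $\langle\sigma,\theta_t\rangle$ over $\sigma\in D$, and so that for every $(P,h)\in\bigcup_i\mathcal B_i$ and every adversary:*

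1. *$\mathbb EN_T=o(T)$.*
2. *$\mathbb E\sum_{t\le T}\big(\langle\sigma_t,\theta_t\rangle-\sigma_t(Y_t)\big)\le o(T)$.*
3. *$\big|\mathbb E\sum_{t\le T}f_{ab}(h_t)z_t(y)\big|=o(T)$ for every edge $\{a,b\}$ and every label $y$.*

**Proof** Take one copy for each choice of a learner $A_i$, a gap $g$, a label $y$, and an ordered triple $(a,b,c)$ with $a\ne b$ and $\Phi(c,a)=\Phi(c,b)$. Its safe label is $c$. For this copy $j$, write $f=f_{ab}$ and
$$v_j=\big(\langle\pi_j,f\rangle-f(c)\big)\mathbf 1_y.$$

*The forecast.* Let $v=\sum_{j\ge1}\lambda_jv_j$. Choose $(\theta,\sigma)\in\Delta(\mathcal Y)\times D$ such that $\theta$ maximizes $\langle v-\lambda_0\sigma,\cdot\rangle$ over $\Delta(\mathcal Y)$ and $\sigma$ maximizes $\langle\cdot,\theta\rangle$ over $D$.

If $\lambda_0>0$, any saddle point of the bi-affine function $\langle v-\lambda_0\sigma,\theta\rangle$ has these properties. If $\lambda_0=0$, choose $\theta$ first and then $\sigma$. The set of solutions is compact and has closed graph in $(v,\lambda_0)$, so the lexicographically first solution is a measurable choice.

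Let $F_0=\langle\sigma,\theta\rangle-\sigma$ and $F_j=v_j-\langle v_j,\theta\rangle$. These are tests, and for every label $y'$,
$$\sum_{j\ge0}\lambda_jF_j(y')=\langle v-\lambda_0\sigma,\mathbf 1_{y'}-\theta\rangle\le0.$$
This is (C2).

*The simulated labels.* Let $\beta=\beta_j=\kappa_j/(2K)$ and $q^0=(1-\beta g)/K+\beta g\mathbf 1_c$. Draw $Y'_{t,j}$ from
$$q^0+\mathbb I[\text{the role is “feed }j\text{”}]\,\frac{z_t(y)}{2K}\,f.$$
This is a distribution, because $q^0\ge1/(2K)$ and $f$ has sum zero.

We make the draw in two stages: first the signal $\Phi(c,Y'_{t,j})$, and then the label given that signal. Since $\Phi(c,a)=\Phi(c,b)$, the first stage does not depend on $z_t(y)$. It is all that we need to compute when the copy predicts $c$. Otherwise, $z_t(y)$ is needed only if the role is "feed $j$", and it is found by probing $y$. This is (C1).

Averaging over the role gives $q_j=q^0+\beta z_t(y)f$. Therefore
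$$q_j(c)-\langle\pi_j,q_j\rangle=\beta g\varepsilon_j-\beta z_t(y)\big(\langle\pi_j,f\rangle-f(c)\big)=\beta(g\varepsilon_j-u_j),$$
which is (C3). The first two claims now follow from Lemma 11.

*The third claim.* We have $q_j(h_t)-q_j(c)\ge\beta\big((f(h_t)-f(c))z_t(y)-g\big)$. Apply Lemma 11(3) to the copies of a learner $A_i$ with $(P,h)\in\mathcal B_i$. Doing so for every gap, and also with $a$ and $b$ exchanged, yields
$$\Big|\mathbb E\sum_{t\le T}\big(f(h_t)-f(c)\big)z_t(y)\Big|=o(T).$$
This holds in particular for the constant experts $a$ and $b$. Subtracting these two cases gives $|\mathbb E\sum_{t\le T}z_t(y)|=o(T)$. The term $f(c)$ can therefore be removed. ∎

**Lemma 14** *If $\mathcal Y$ is finite and the confusion graph of $\Phi$ is connected, then $\bigcup_i\mathcal B_i$ is learnable under vanishing bandit feedback.*

**Proof** Apply Lemma 13 with $D=\Delta(\mathcal Y)$. Let $m_T(a,y)=\mathbb E\sum_{t\le T}\mathbb I[h_t=a]z_t(y)$. By the third claim and connectivity, $|m_T(a,y)-m_T(b,y)|=o(T)$ for all labels $a,b,y$. Fix a label $b$. Since $\sum_yz_t(y)=0$,
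$$\mathbb E\sum_{t\le T}z_t(h_t)=\sum_ym_T(y,y)=\sum_ym_T(b,y)+o(T)=o(T).$$
Moreover, $\theta_t(h_t)\le\langle\sigma_t,\theta_t\rangle$, and so
$$\mathbb I[Y_t=h_t]-\sigma_t(Y_t)\le z_t(h_t)+\langle\sigma_t,\theta_t\rangle-\sigma_t(Y_t).$$
The expected sum of the right side is at most $o(T)$. The probes add at most $\mathbb EN_T=o(T)$ to the regret. ∎

**Proof of Theorem 1 and Corollary 2** A learner with vanishing bandit feedback is a bandit learner that ignores some signals. The converse, together with the claim about unions, is Lemma 12 when $\mathcal Y$ is infinite. When $3\le K<\infty$ it is Lemma 14, since any two labels are confused by predicting a third. ∎

**Proof of Theorem 3** The second statement follows from Lemma 14, because the label determines the bandit signal.

For the first, let $L$ learn the benchmark under vanishing full supervision. Let $\bar\psi=\frac1K\sum_y\psi_y$. Choose $\beta>0$ so small that
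$$y\mapsto1/K+\beta\big(\psi_y(a,s)-\bar\psi(a,s)\big)$$
is a distribution for every prediction $a$ and signal $s$. In each round, draw $a_t$ uniformly, and let $Y'_t$ have this distribution with $(a,s)=(a_t,\Phi(a_t,Y_t))$. Given $Y_t$ and the past, the probability that $Y'_t=y$ is
$$\frac1K+\frac\beta K\Big(\mathbb I[Y_t=y]-\frac1K\Big).$$

Run $L$ against the labels $Y'_t$. When it requests a label, predict $a_t$ and use the signal to generate $Y'_t$. In all other rounds, follow its prediction. By the last display, our expected regret is at most $K/\beta$ times that of $L$, plus its expected number of requests. ∎

## 4. A Single Instance Process

In this section, $\mathcal Y$ is finite, $P$ is fixed, and $\mathcal H$ contains the constants.

### 4.1. From Learners to Covers

We first show that it suffices to construct random covers.

**Lemma 15** *Let $E_T(\omega)$ be a list of $n_T$ experts over a finite alphabet, depending measurably on a seed $\omega$ that is independent of $X$. Suppose that $\mathbb E\min_{e\in E_T(\omega)}d_T(e,h)\to0$ for every $h$ in a class. Then the class has a cover with $|E_T|\le T^2n_T$.*

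**Proof** Let the alphabet have $k$ symbols. For instances $x$ and a string $s$, both of length $T$, let $\delta(x,s)$ be the expectation over $\omega$ of the distance from $s$ to the outputs of $E_T(\omega)$ on $x$. By Markov's inequality, a random seed achieves distance at most $2\delta(x,s)$ with probability at least $1/2$.

Draw $T^2$ independent seeds. For each $x$, the probability that they all fail for some $s$ is at most $k^T2^{-T^2}$. By Fubini's theorem, we can fix the seeds so that the set of such $x$ has $P$-measure at most $k^T2^{-T^2}$. The union $E_T$ of their lists satisfies
$$\mathbb E\min_{e\in E_T}d_T(e,h)\le2\,\mathbb E\,\delta(X_{\le T},h_{\le T})+k^T2^{-T^2}\longrightarrow0.\qquad∎$$

The next lemma uses the experts of Ben-David, Pál, and Shalev-Shwartz (2009).

**Lemma 16** *If $\mathcal H$ is learnable under some rule, then it has covers of arbitrarily small rate.*

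**Proof** Fix $\beta\in(0,1/2)$ and a seed for the learner. Define one expert for each set of at most $\beta T$ of the first $T$ rounds and each assignment of labels to that set. The expert outputs the assigned label on the set, and the learner's prediction elsewhere. It gives the learner the signal that would result if this output were the true label. There are at most $(eK/\beta)^{\beta T}$ such experts.

Against the adversary $Y_t=h_t$, the learner makes at most $\beta T$ mistakes with probability tending to one. On that event, one of the experts agrees with $h$ on the first $T$ rounds. Lemma 15 gives a cover of rate at most $\beta\ln(eK/\beta)$, which tends to zero with $\beta$. ∎

An *opening* of length $m$ is a choice of the adversary's kernels for the first $m$ rounds.

**Lemma 17** *Fix a learner. Let $\xi_t$ be a bounded function of its seed, $X_{\le t}$, and $Y_{\le t}$. Suppose that $\mathbb E\sum_{t\le T}\xi_t\le o(T)$ for every adversary, and let $\delta>0$. Then every opening extends to an opening, of some length $m$, such that every adversary beginning with it satisfies $\mathbb E\sum_{t\le T}\xi_t\le\delta T$ for all $T\ge m$.*

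**Proof** The expectation up to time $T$ depends only on the first $T$ kernels. Suppose that the claim fails for some opening. Then each extension of it, of length $m$, has a strictly longer extension that forces $\mathbb E\sum_{t\le T}\xi_t>\delta T$ for some $T\ge m$. Iterating produces one adversary for which this happens infinitely often, a contradiction. ∎

**Lemma 18** *If $\mathcal H$ is learnable under a rule $\Phi$, then $\mathcal H^\Phi$ has a cover of rate zero.*

**Proof** If the confusion graph has no edges, $\mathcal H^\Phi$ is a single expert. Otherwise, $h^\Phi_t$ is determined by the values $f_{ab}(h_t)$ over all edges $\{a,b\}$. A product of finitely many covers of rate zero has rate zero. It therefore suffices to fix one edge, put $f=f_{ab}$, and cover the $\{-1,0,1\}$-valued experts $f\circ h$ for $h\in\mathcal H$.

*A forecaster for $f\circ h$.* Take the learner of Lemma 13 with $D=\{wf:|w|\le1\}$. Write $\sigma_t=w_tf$ and $\nu_t=\langle f,\theta_t\rangle\in[-1,1]$, so that $w_t\nu_t=|\nu_t|$. For $h\in\mathcal H$, put $s_t=f(h_t)$ and
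$$\xi_t=2s_t\big(f(Y_t)-\nu_t\big)+|\nu_t|-w_tf(Y_t).$$
Then $|\xi_t|\le6$. Since $f(Y_t)-\nu_t=z_t(a)-z_t(b)$, Lemma 13 gives $\mathbb E\sum_{t\le T}\xi_t\le o(T)$ for every adversary. Moreover,
$$Y_t=h_t\quad\Longrightarrow\quad\xi_t\ge|s_t-\nu_t|.\tag{4}$$
Indeed, if $s_t=0$, then $\xi_t=|\nu_t|$. If $s_t=\pm1$, then $\xi_t=2-2s_t\nu_t+|\nu_t|-w_ts_t\ge1-s_t\nu_t$.

*A probe budget that does not depend on $h$.* For $k\ge1$, consider the opening that plays uniformly random labels for $k$ rounds. Apply Lemma 17 to the variables $Z_t$. We obtain an extension $O_k$, of length $m_k\ge k$, after which every adversary has $\mathbb EN_T\le K^{-k}k^{-2}T$ for all $T\ge m_k$.

Now replace the first $k$ kernels of such an adversary by arbitrary ones. The joint law of $X$, the seed, and $Y_{\le T}$ is then at most $K^k$ times the original law. Hence every adversary that uses the kernels of $O_k$ in rounds $k+1,\dots,m_k$ satisfies
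$$\mathbb P(N_T>T/k)\le1/k\qquad\text{for all }T\ge m_k.\tag{5}$$
Choose $k=k(T)\to\infty$ so slowly that $m_{k(T)}\le\sqrt T$ for all large $T$. This choice does not depend on $h$.

*The cover.* For a seed $\omega$, let $E_T(\omega)$ contain one expert for each binary string of length $\lfloor T/k\rfloor$. The expert runs the learner with seed $\omega$ and answers its successive probes from the string, continuing with zeros when the string runs out. It outputs $\nu_t$ rounded to a nearest integer. There are $e^{o(T)}$ such experts.

Fix $h$ and $\delta>0$. Apply Lemma 17 to $\xi_t$, obtaining an opening $O$ of some length $n$. For $T$ so large that $k\ge n$, consider the adversary that

- follows $O$ in rounds $1,\dots,n$;
- plays uniform labels in rounds $n+1,\dots,k$;
- uses the kernels of $O_k$ in rounds $k+1,\dots,m_k$;
- plays $Y_t=h_t$ afterwards.

In the first $m_k$ rounds, $|s_t-\nu_t|\le\xi_t+8$. In later rounds, (4) applies. Thus
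$$\mathbb E\sum_{t\le T}|s_t-\nu_t|\le\delta T+8\sqrt T.$$
Rounding gives a wrong value only if $|s_t-\nu_t|\ge1/2$. Whenever $N_T\le T/k$, the rounded forecasts up to time $T$ are the outputs of a member of $E_T(\omega)$. By (5),
$$\mathbb E\min_{e\in E_T(\omega)}d_T(e,f\circ h)\le2\delta+16/\sqrt T+1/k(T).$$
The left side does not depend on $\delta$ or on the adversary, so it tends to zero. Lemma 15 completes the proof. ∎

### 4.2. From Covers to Learners

The learner below combines two known methods. The exposed labels are handled by sleeping experts with several learning rates (Blum and Mansour, 2007). The remaining labels are handled by exponential weights with rare exploration (Piccolboni and Schindelhauer, 2001).

**Lemma 19** *Let $\Phi$ be observable. If $\mathcal H$ has covers of arbitrarily small rate and $\mathcal H^\Phi$ has a cover of rate zero, then $\mathcal H$ is learnable under $\Phi$.*

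**Proof** We restart in each epoch $(n/2,n]$, for $n=2,4,8,\dots$. The values of $n$ for the epochs that meet $[1,T]$ sum to at most $4T$. Hence a bound of $o(n)$, valid for all initial segments of each epoch, adds up to $o(T)$. Fix $h\in\mathcal H$, and let $R$ be the set of exposed labels.

*Step 1: the exposed labels.* We construct distributions $\rho_t$ on $R$ such that the quantities
$$\ell_{t,e}=\mathbb I[e_t\in R]\big(\mathbb I[Y_t=e_t]-\rho_t(Y_t)\big)$$
satisfy $\mathbb E\sum_{t\le T}\ell_{t,h}\le o(T)$. They can be computed from any signal. If $R$ is empty, we set $\ell_{t,e}=0$ and skip this step.

For each $i\ge1$, take a cover $(E^i_T)$ of $\mathcal H$ with rate less than $4^{-i}$, and let $\eta_i=2^{-i}$. At the start of the epoch, give each pair $(i,e)$ with $e\in E^i_n$ the weight $W_{i,e}=2^{-i}/|E^i_n|$. Let $\rho_t$ be proportional to
$$\sum_{(i,e):\,e_t\in R}\eta_iW_{i,e}\mathbf 1_{e_t},$$
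and let it be uniform on $R$ if the sum is empty. After the round, multiply $W_{i,e}$ by $1+\eta_i\ell_{t,e}$.

By the choice of $\rho_t$, the total weight remains $1$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, every initial segment of the epoch satisfies
$$\sum_t\ell_{t,e}\le\frac{\ln(2^i|E^i_n|)}{\eta_i}+\eta_in\qquad(e\in E^i_n).$$
For fixed $i$ and large $n$, this is at most $2^{1-i}n$. Replacing $e$ by $h$ costs at most $2nd_n(e,h)$, and we take the closest $e$. Summing over epochs gives $\mathbb E\sum_{t\le T}\ell_{t,h}\le2^{3-i}T+o(T)$ for every $i$, as required.

*Step 2: the remaining labels.* Let $(G_T)$ be a cover of $\mathcal H^\Phi$ of rate zero. For an expert $e$ over the merged alphabet, let $\mu_{t,e}=\rho_t$ if $e_t=*$, and $\mu_{t,e}=\mathbf 1_{e_t}$ otherwise. Put
$$\gamma=\Big(\frac{1+\ln|G_n|}{n}\Big)^{1/4},\qquad\eta=\gamma^3,\qquad M=K\max_{y,a,s}|\psi_y(a,s)|.$$
Then $\gamma\to0$ as $n\to\infty$. We play arbitrarily in the finitely many epochs in which $\gamma>1$ or $M\gamma^2>1$.

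With probability $\gamma$, predict a uniform label $a$ and set $\hat r_t(y)=(K/\gamma)\psi_y(a,\Phi(a,Y_t))$. Otherwise, set $\hat r_t=0$, draw $e\in G_n$ with probability
$$p_t(e)\propto\exp\Big(\eta\sum_{n/2<t'<t}\langle\mu_{t',e},\hat r_{t'}\rangle\Big),$$
and predict a label drawn from $\mu_{t,e}$.

The estimate $\langle\mu_{t,e},\hat r_t\rangle$ has conditional mean $\mu_{t,e}(Y_t)$ and absolute value at most $M/\gamma\le1/\eta$. Using $e^x\le1+x+x^2$ for $x\le1$, the usual exponential weights calculation gives, for every $e\in G_n$ and every initial segment,
$$\sum_t\langle\mu_{t,e},\hat r_t\rangle-\sum_t\sum_{e'}p_t(e')\langle\mu_{t,e'},\hat r_t\rangle\le\frac{\ln|G_n|}{\eta}+\frac{\eta nM^2}{\gamma^2}\le(1+M^2)\gamma n.$$

Condition on the whole sequence $X$, which keeps the estimates unbiased, and choose the $e$ closest to $h^\Phi$. Exploration costs at most a further $\gamma n$. Our expected number of correct predictions on the segment is therefore at least
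$$\mathbb E\sum_t\mu_{t,h^\Phi}(Y_t)-(2+M^2)\gamma n-n\,\mathbb E\min_{e\in G_n}d_n(e,h^\Phi).$$
The last two terms are $o(n)$. Since $\mu_{t,h^\Phi}(Y_t)=\mathbb I[Y_t=h_t]-\ell_{t,h}$, Step 1 completes the proof. ∎

**Proof of Theorem 4** Lemmas 16 and 18 give necessity, and Lemma 19 gives sufficiency. Under full supervision every label is exposed, so $\mathcal H^\Phi$ is a single expert. Under bandit feedback with $K\ge3$ no label is exposed, so $\mathcal H^\Phi=\mathcal H$. ∎

### 4.3. A Separation, and General Rewards

Let $\mathcal X=\mathbb N$ and $X_t=t$, and name two of the labels $0$ and $1$. For $k\ge0$, call the interval $I_k=(2^k,2^{k+1}]$ *active* for $h:\mathbb N\to\{0,1\}$ if $h$ is not identically zero on it. Let $\mathcal C$ consist of all $h$ with the following property: for every $i\ge1$, if $h$ has an $i$-th active interval, then $h$ is constant on each of its consecutive blocks of length $2^{i-1}$.

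Any violation is witnessed by a finite prefix. Thus $\mathcal C$ is closed, and it remains closed when the constants are added.

**Lemma 20** *The class $\mathcal C$ has covers of arbitrarily small rate, but no cover of rate zero.*

**Proof** Let $L$ be a power of two. From some time on, each $h\in\mathcal C$ is constant on every block $(jL,(j+1)L]$. The $2^{\lceil T/L\rceil}$ block-constant binary strings therefore form a cover of rate $(\ln2)/L$.

Now let $(E_T)$ be any sequence of sets of experts with $\ln|E_T|=o(T)$. We build $h\in\mathcal C$ by choosing its active intervals in turn. At stage $i$, consider an interval $I_k$ beyond those already used, with $k\geq i$. Assign independent uniform bits to its $m=2^{k-i+1}$ blocks of length $2^{i-1}$.

For a fixed expert, the fraction of disagreements on $I_k$ is an average of $m$ independent variables in $[0,1]$, each with mean at least $1/2$. By Hoeffding's inequality, it is below $1/4$ with probability at most $e^{-m/8}$. For large $k$,
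$$|E_{2^{k+1}}|\,e^{-m/8}+2^{-m}<1.$$
Hence some non-zero assignment disagrees with every member of $E_{2^{k+1}}$ on at least a quarter of $I_k$. Use this assignment, and set $h=0$ outside the chosen intervals. Then $h\in\mathcal C$, and $\min_{e\in E_T}d_T(e,h)\ge1/8$ for infinitely many $T$. ∎

**Proof of Corollary 5** If every label is exposed, the signal always determines the label. Otherwise the confusion graph has an edge, whose endpoints we name $0$ and $1$. Let $\mathcal H$ be $\mathcal C$ together with the constants, so that $\mathcal C\subseteq\mathcal H^\Phi$. By Lemmas 19 and 20, $\mathcal H$ is learnable under full supervision. By Lemmas 18 and 20, it is not learnable under $\Phi$. ∎

Applying this to comparison feedback and using Theorem 3, we see that the class is not learnable under vanishing full supervision. So Theorem 1 has no analogue for full supervision. It also fails for two labels, where the bandit signal reveals the label.

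**Proof of Corollary 6** Here the adversary chooses $r_t\in[0,1]^{\mathcal Y}$, the learner sees $r_t(\hat Y_t)$, and the regret is $\mathbb E\sum_{t\le T}(r_t(h_t)-r_t(\hat Y_t))$.

For necessity with $K\ge3$, restrict to the rewards $r_t=\mathbf 1_{Y_t}$ and apply Theorem 4. For $K=2$, restrict to $r_t(0)=1/2$ and $r_t(1)=\mathbb I[Y_t=1]$. This is apple tasting with the regret halved, and no label is exposed, so Theorem 4 applies again.

For sufficiency, use Step 2 of Lemma 19 with no exposed labels. In exploration rounds, take $\hat r_t(y)=(K/\gamma)\,r_t(a)\,\mathbb I[y=a]$. The same calculation applies with $M=K$. ∎

## 5. Conclusion, Discussion, and Future Directions

On unrestricted instances, bandit feedback matches full supervision because every learnable concept class can be tracked by countably many experts. For general benchmarks a different equivalence holds. With at least three labels, adaptive adversaries, and the constants among the comparators, bandit feedback can be discarded in all but a vanishing fraction of the rounds. For finitely many labels and one instance process, bandit feedback and full supervision differ exactly when the infimum of the cover rates is zero but is not attained.

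Our reduction runs infinitely many copies of a learner and gives no rates. Three further questions remain open.

- Theorem 1 allows infinitely many labels, but Theorem 4 does not. Is there a covering criterion for infinite label spaces? It would have to account for the cost of finding a label by guessing.
- The simulated labels depend on the past predictions of the copies, so the proof needs learners that tolerate adaptive adversaries. What is bandit feedback equivalent to when the adversary is oblivious?
- Do the same theorems hold when the regret must be sublinear almost surely?
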